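\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}

\newcommand{\Net}{\mathcal N}
\newcommand{\Int}{\mathbb Z}
\newcommand{\Real}{\mathbb R}
\newcommand{\inv}{\mathrm{inv}}
\newcommand{\exit}{\mathrm{exit}}
\newcommand{\poly}{\mathrm{poly}}

\title{Reachability in Connected Safe Timed Marked Graphs\\
is Subexponential in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Higher-dimensional timed automata were proposed in the hope that a
non-interleaving semantics avoids state-space explosion.  We determine
how far this holds for a basic class of systems without conflicts:
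strongly connected, live and safe marked graphs whose actions start as
soon as they are enabled and have durations in closed intervals with
positive integer ends.  If the associated automaton has dimension $d$,
then every reachable state is reached within
$\exp\bigl((1+o(1))\sqrt{2d\ln d}\bigr)$ steps, and reachability of a
cube can be decided in the same time.  Both bounds hold up to a factor
polynomial in the number of actions and in the value of the largest
duration.  The exponent, including its constant, is optimal even if
every action lasts between one and two time units.  This is
unconditional for the number of steps, and assumes the strong
exponential time hypothesis for the running time.
\end{abstract}

\section{Introduction}

Higher-dimensional timed automata (HDTA) combine the cubes of
higher-dimensional automata \citep{Glabbeek06} with the clocks of timed
automata \citep{AlurDill94}.  Their actions take time, and a
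$d$-dimensional cube stands for $d$ actions running at once.  When
introducing them, \citet{Fahrenberg18} suggested that such a semantics
can avoid the state-space explosion of networks of timed automata.  His
example was Milner's scheduler, where most interleavings come from the
modeling language and not from choices made by the system.  Languages
and applications of HDTA are studied by \citet{Amrane24}.

The general theory does not settle this suggestion.  Reachability for
HDTA is PSPACE-complete, and its zone algorithm visits cubes one at a
time, while a single $d$-cube already has $2^d$ corners.  Merging zones
\citep{BenSalah06} or using local time \citep{Govind19} identifies
different orderings of independent actions, but the corners remain.

We study the case in which all branching is due to concurrency and
timing.  These are the marked graphs of \citet{Commoner71}, equipped
with an interval of possible durations for each action.  They are a
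standard model for asynchronous circuits and cyclic schedules.
Throughout, they are strongly connected, live and safe, the intervals
are closed with positive integer ends, and actions start as soon as they
are enabled.  Without time, their reachability problem is polynomial.
With time, whether a cube can be visited depends on how many rounds the
system has run.

Let $g(d)$ be Landau's function, the largest order of a permutation of
$d$ objects, and put
\[
  G(d)=\max\{g(d_1)\,g(d_2)\mid d_1+d_2\le d\}
      =\exp\bigl((1+o(1))\sqrt{2d\ln d}\bigr).
\]
Consider a timed marked graph with $n$ actions and durations at most
$W$, whose HDTA has dimension $d$.  We show that every reachable state,
including its clock valuation, is reached within $G(d)\,\poly(n,W)$
steps, and that reachability of a cube is decidable in time
$G(d)\,\poly(n,W)$.  When $n$ and $W$ are polynomial in $d$, this is
asymptotically less than the time needed to list the corners of one
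$d$-cube.  For no $\varepsilon>0$ can $G(d)$ be replaced by
$G(d)^{1-\varepsilon}$ in the first bound, nor, under the strong
exponential time hypothesis, in the second.

The closest earlier work concerns the time separation of two events.
\citet{McMillanDill92} solve this problem for acyclic systems with one
pass for the lower bounds and one for the upper bounds.
\citet{Hulgaard95} treat cyclic systems, using that the first pass is
eventually periodic.  We take over this two-pass method.  Reachability,
however, requires many conditions to hold in the same round, so we also
need a common period for many second passes.  These are not max-plus
linear, since they discard values which cross a threshold.  Our main
step is to bound their common period through the dimension: the cycles
which create the periods of the two passes must together fit into one
cube.

For exact durations, the cyclicity theorem of max-plus algebra
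\citep{Baccelli92} bounds the period by Landau's function of the size of
the system matrix; \citet{Mufid19} use it for model checking.  The same
function governs unary automata \citep{Chrobak86}.  For uncertain
durations, reachable sets have been computed round by round as unions of
zones \citep{Candido18}, and we know of no earlier subexponential bound
for reachability.  Our lower bound uses the Chinese remainder encoding
of \citet{StockmeyerMeyer73}, which also underlies lower bounds of
\citet{GollerLohrey09} and \citet{FernauKrebs17}.

In summary, we contribute (1)~a translation of timed marked graphs to
HDTA and of their reachability problem to backward recurrences, in
Sects.~\ref{se:model} and~\ref{se:queries}; (2)~a bound on the period of
these recurrences in terms of the dimension, in Sect.~\ref{se:period};
(3)~the resulting bounds on run length and running time, in
Sect.~\ref{se:upper}; and (4)~the matching lower bounds, in
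Sect.~\ref{se:lower}.

\section{Preliminaries}

We fix notation for the two models and state the results which we use
without proof.

\subsection{Higher-Dimensional Timed Automata}

A \emph{precubical set} consists of sets $L_k$ of \emph{$k$-cubes} and
face maps $\delta_i^0,\delta_i^1:L_k\to L_{k-1}$, for $1\le i\le k$,
such that
$\delta_i^\alpha\delta_j^\beta=\delta_{j-1}^\beta\delta_i^\alpha$ for
$i<j$.  A $k$-cube is labeled by $k$ running actions.  The $i$th of
these has not yet started in the lower face $\delta_i^0$ and has
terminated in the upper face $\delta_i^1$.

An \emph{HDTA} \citep{Fahrenberg18} is a finite labeled precubical set
with an initial $0$-cube and a finite set of clocks.  Each cube $l$ has
an invariant $\inv(l)$, which is a conjunction of comparisons of clocks
with integers, and a set $\exit(l)$ of clocks.  The \emph{dimension} of
the HDTA is the largest $k$ with $L_k\ne\emptyset$.

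A \emph{state} is a cube together with a clock valuation satisfying its
invariant.  A \emph{run} begins in the initial cube with all clocks
zero.  It may let time pass while the invariant holds.  It may also take
a \emph{step} from a lower face of a cube into that cube, or from a cube
to one of its upper faces.  A step out of $l$ resets the clocks in
$\exit(l)$.  The \emph{length} of a run is its number of steps.  We
allow cubes of any dimension as reachability targets; our lower bounds
use only $0$-cubes.

\subsection{Timed Marked Graphs}

A \emph{timed marked graph} $\Net=(\Sigma,E,m,\ell,u)$ is a directed
graph $(\Sigma,E)$ without loops on $n\ge2$ \emph{actions}, with
$m(a,b)\in\{0,1\}$ \emph{tokens} on each edge and integer bounds
$1\le\ell(a)\le u(a)$ for each action.  We always require that
\begin{itemize}
\item the graph is strongly connected,
\item every cycle carries a token (liveness), and
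\item every edge lies on a cycle with exactly one token (safety).
\end{itemize}
An action starts as soon as all its incoming edges carry a token.  It
removes these, runs for a time in $[\ell(a),u(a)]$, chosen anew at each
occurrence, and then puts a token on each outgoing edge.

To formalize this, let $V$ consist of the $\nu=2n$ vertices $a^+$
(start) and $a^-$ (termination).  The \emph{split graph} on $V$ has an
\emph{action arc} $a^+\to a^-$ for each action, with no token and with
bounds $\ell(a)$, $u(a)$.  It has an \emph{edge arc} $a^-\to b^+$ for
each $(a,b)\in E$, with $m(a,b)$ tokens and both bounds zero.

The \emph{unfolding} has the \emph{points} $P=V\times\Int$, where
$(v,i)$ has \emph{level} $i$.  An arc $v\to w$ with $m$ tokens gives
arcs $(v,i)\to(w,i+m)$ with the same bounds.  We write $\ell(\pi)$ and
$u(\pi)$ for the sums of the bounds along a path $\pi$.  By liveness,
the existence of a path defines a partial order $\preceq$ on $P$.
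Safety and strong connectivity give
\begin{equation}\label{eq:order}
  (v,i)\prec(v,i+1),\qquad
  (v,i)\prec(w,j)\quad\text{whenever }j\ge i+\nu .
\end{equation}
An \emph{event} $e=(a,i)$ has the two points $e^+=(a^+,i)$ and
$e^-=(a^-,i)$.

An \emph{execution from level $-k$ with origin $t_0\in\Real$} assigns a
time $\tau(q)$ to each point $q$ of level at least $-k$, such that
\begin{align}
  \tau(q)&\ge\max\bigl(\{t_0\}\cup\{\tau(p)+\ell(p,q)\mid p\to q\}\bigr),
  \label{eq:lo}\\
  \tau(q)&\le\max\bigl(\{t_0\}\cup\{\tau(p)+u(p,q)\mid p\to q\}\bigr).
  \label{eq:up}
\end{align}
Here $p$ also ranges over the levels at least $-k$.  Unless specified,
$k=0$ and $t_0=0$.

\subsection{Three Known Facts}

The number $g(d)$ is the largest least common multiple of positive
integers whose sum is at most $d$, and $g(0)=1$.  \citet{Landau03}
proved that $\ln g(d)\sim\sqrt{d\ln d}$.  By concavity of the square
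root, $\ln G(d)\sim\sqrt{2d\ln d}$.

The powers of a Boolean $\kappa\times\kappa$ matrix form a periodic
sequence from exponent $(\kappa-1)^2+1$ on \citep{Schwarz70}.

The \emph{strong exponential time hypothesis} (SETH) says that for every
$\varepsilon>0$ there is $k$ such that satisfiability of $k$-CNF
formulas with $N$ variables cannot be decided in time
$O(2^{(1-\varepsilon)N})$.  By the sparsification lemma \citep{IPZ01},
it implies the same statement for formulas with $O(N)$ clauses, where
the constant depends on $\varepsilon$.

\section{Marked Graphs as HDTA}
\label{se:model}

A \emph{cut} is a finite set $F$ of points of non-negative level which
is downward closed among such points.  Let $\#_F(v)$ be the number of
copies of $v\in V$ in $F$.  For an arc $v\to w$ of the split graph with
$m$ tokens, put
\[
  M_F(v,w)=m+\#_F(v)-\#_F(w).
\]
These numbers are non-negative, and their sum along a cycle does not
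depend on $F$.  By safety they are $0$ or $1$, and we call the arc
\emph{marked} in the second case.  Since the split graph is connected,
$M_F$ determines $\#_F$ up to an additive constant.

Let $H_F=\{a\mid\#_F(a^-)\ge1\}$.  An action $a$ is \emph{enabled} if
all arcs into $a^+$ are marked, \emph{running} if its action arc is
marked, and \emph{done} if $a\in H_F$ and all arcs out of $a^-$ are
marked.  The following adds clocks to the higher-dimensional automaton
of a Petri net \citep{Glabbeek06}.

\begin{defn}
The HDTA $A(\Net)$ has the cubes $(M_F,H_F)$, for cuts $F$, labeled by
their running actions in a fixed order of $\Sigma$.  The initial cube is
that of the empty cut.  The lower face for a running action $a$ removes
the last copy of $a^+$ from $F$, and the upper face adds the next copy
of $a^-$.  The clocks are $y$ and $x_a$ for $a\in\Sigma$.  The exit set
of a cube contains $y$ and the $x_a$ with $a$ enabled.  Its invariant is
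the conjunction of $x_a\le u(a)$ for running $a$, of $x_a\ge\ell(a)$ for
done $a$, and of $y\le0$ if some action is enabled.
\end{defn}

We write $d$ for the dimension of $A(\Net)$.  Distinct events $e$, $f$
are \emph{concurrent} if neither $e^-\preceq f^+$ nor $f^-\preceq e^+$.
A set of pairwise concurrent events has at most $d$ elements: after a
shift to non-negative levels, all of them are running in the cut
generated by their starts.

An execution $\tau$ \emph{visits} a cut $F$ at time $T\ge0$ if
$\tau\le T$ on $F$ and $\tau\ge T$ outside $F$.

\begin{lem}\label{le:runs}
The runs of $A(\Net)$ are exactly those obtained as follows.  Take an
execution $\tau$ which visits a cut $F$ at a time $T$, perform the
points of $F$ at their times, in an order extending $\prec$, and wait
until $T$.  If $H_F=\Sigma$, then the final clock valuation is
determined by the final cube, the last step, and the ages $T-\tau(p)$ of
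the last copies $p\in F$ of the vertices in $V$.
\end{lem}

\begin{proof}
A step starts an enabled action or terminates a running one.  Hence
sequences of steps are enumerations of cuts which extend $\prec$.  The
clock $y$ is reset by every step, so its invariant says that no time
passes while an action is enabled.

An enabled action stays enabled until it starts.  It is neither running
nor done, because a one-token cycle through $a$ contains an arc into
$a^+$, the action arc, and an arc out of $a^-$, and these are distinct.
Thus $x_a$ is reset when $a$ starts, and not while $a$ is running or
done.  An action becomes done exactly when it terminates.  The
invariants on $x_a$ therefore say that $a$ runs for at most $u(a)$ and
cannot terminate before $\ell(a)$.  So every execution yields runs as
described.  Conversely, a run is completed to an execution by giving all
unfinished events their largest duration.

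Finally, $y$ was last reset by the last step.  So was $x_a$ if $a$ was
enabled just before that step.  Otherwise $x_a$ was last reset at the
last start of $a$.
\end{proof}

\begin{exmp}\label{ex:milner}
A version of Milner's scheduler with $N$ nodes has actions $r_i$
(receive), $w_i$ (work) and $p_i$ (pass), with $i$ taken modulo $N$.
Its edges are $r_i\to w_i\to r_i$ and $r_i\to p_i\to r_{i+1}$, and there
are tokens on all $w_i\to r_i$ and on $p_N\to r_1$.  Its HDTA has
dimension $N+1$, and hence at least $2^{N+1}$ $0$-cubes.  Every simple
cycle of the graph carries exactly one token.
\end{exmp}

Our algorithms take $\Net$ as input and never build $A(\Net)$.

\section{Deadlines and Demands}
\label{se:queries}

We keep the target fixed near level $0$ and time $0$, and move the
beginning of the execution into the past.

\begin{defn}
A \emph{query} $Q$ of depth $r$ is a finite set of \emph{deadlines}
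$\tau(q)\le\alpha$ and \emph{demands} $\tau(q)\ge\beta$, with real
constants, on points with levels in $[-r,0]$.  It contains at least one
deadline.  It \emph{holds at horizon} $k\ge r$ if some execution from
level $-k$, with some origin, satisfies all its constraints.
\end{defn}

Fix $Q$, and let the integer $W$ bound all durations and the absolute
values of all constants in $Q$.  For a point $p$, let $D(p)$ be the
minimum of $\alpha-\ell(\pi)$ over all deadlines $\tau(q)\le\alpha$ and
paths $\pi$ from $p$ to $q$.  Empty minima are $\infty$.  Note that $D$
is monotone with respect to $\preceq$.

For a demand $\tau(q)\ge\beta$, call a path to $q$ \emph{admissible} if
$\beta-u(\pi')\le D(p')$ for each of its suffixes $\pi'$, including the
empty one, where $p'$ is the first point of $\pi'$.  Let $R(p)$ be the
minimum of $\beta-u(\pi)$ over the admissible paths $\pi$ from $p$.
There is one such function $R$ for each demand.  The demand is
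\emph{met at horizon $k$} if
\[
  \min_{v\in V}R(v,-k)\le\min_{v\in V}D(v,-k).
\]
The next lemma is the argument of \citet{McMillanDill92}, stated for
several constraints.

\begin{lem}\label{le:criterion}
$Q$ holds at horizon $k\ge r$ iff each of its demands is met at
horizon $k$.
\end{lem}

\begin{proof}
Let $\tau$ satisfy $Q$, with origin $t_0$.  By \eqref{eq:lo},
$t_0\le\tau\le D$.  Start at the point of a demand and go backwards.  As
long as the current point $p'$ has predecessors of level at least $-k$,
\eqref{eq:up} and $\tau\ge t_0$ provide one, say $p$, with
$\tau(p')\le\tau(p)+u(p,p')$.  We end at a point of level $-k$ with time
$t_0$.  Each suffix $\pi'$ of this path, with first point $p'$,
satisfies $\beta-u(\pi')\le\tau(p')\le D(p')$.  So the path is
admissible, $R\le t_0$ at its first point, and the demand is met.

Conversely, let $t_0=\min_vD(v,-k)$.  By \eqref{eq:order}, $t_0$ is
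finite and $D\ge t_0$ on all levels at least $-k$.  On these levels,
define recursively
\[
  \tau(q)=\min\Bigl(D(q),\
  \max\bigl(\{t_0\}\cup\{\tau(p)+u(p,q)\mid p\to q\}\bigr)\Bigr).
\]
This satisfies \eqref{eq:up} and all deadlines.  It satisfies
\eqref{eq:lo} because $D(q)\ge D(p)+\ell(p,q)$ for $p\to q$.  A demand
which is met has an admissible path $\pi$ from level $-k$ with
$\beta-u(\pi)\le t_0$.  By induction along $\pi$, we have
$\tau(p')\ge\beta-u(\pi')$ for every suffix $\pi'$ with first point
$p'$.  The empty suffix gives the demand.
\end{proof}

Write $[x]_c$ for $x$ if $x\le c$, and for $\infty$ otherwise.  On the
levels below $-r$, the functions $D$ and $R$ satisfy the same recurrence
\begin{equation}\label{eq:rec}
  X(p)=\Bigl[\,\min_{p\to q}\bigl(X(q)-\omega(p,q)\bigr)\Bigr]_{C(p)} .
\end{equation}
For $X=D$ the \emph{weights} are $\omega=\ell$ and the \emph{cap} is
$C=\infty$.  For $X=R$ they are $\omega=u$ and $C=D$.

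To \emph{propagate} a value $x$ from $q$ backwards along a path is to
assign to each point of the path $x$ minus the weight of the remaining
suffix.  We will repeatedly use two consequences of \eqref{eq:rec}.  If
$X(q)\le x$ and no propagated value exceeds the cap, then the propagated
values are upper bounds for $X$.  And following minimizing arcs forwards
from a point with finite value gives a path along which $X$ itself is
propagated.

Let $\lambda>0$ be the largest ratio of $\ell(Z)$ to the number of
tokens on $Z$, over all simple cycles $Z$ of the split graph.  Cycles
which attain it are \emph{critical}.  Fix a critical cycle $Z_0$, with
$\mu\le\nu$ tokens, and a vertex $v_0$ on it.  We \emph{normalize}
functions on $P$ by $\hat X(v,i)=X(v,i)-\lambda i$.  Note that
$\lambda\le\nu W$, and put
\[
  k_0=r+2\nu,\qquad B=W+\nu W(r+3\nu).
\]
We say that $X$ \emph{escapes} at a level $i\le-k_0$ if
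$\hat X(v,i)\le-2B$ for some $v$.

\begin{lem}\label{le:bounds}
We have $\hat D\ge-B$ everywhere, and $\hat D\le B$ on the levels at
most $-k_0$.  If $R$ escapes at level $i$, then its demand is met at all
horizons $k\ge-i$.
\end{lem}

\begin{proof}
A path $\pi$ from level $i$ to level $j\le0$ projects to a walk in the
split graph, which decomposes into simple cycles and a simple path.
Hence $\ell(\pi)\le\lambda(j-i)+\nu W$, and $\hat D\ge-W-\nu W\ge-B$.

Let $i\le-k_0$.  By \eqref{eq:order} we can go from $(v,i)$ to
$(v_0,i+\nu)$, follow $Z_0$ as often as the level stays at most
$-r-\nu$, and then go to the point of a deadline.  The laps of $Z_0$
climb at least $-i-r-3\nu$ levels.  Hence
$\hat D(v,i)\le W+\lambda(r+3\nu)\le B$.

Now let $\hat R(v,i)\le-2B$.  Take a path from $(v_0,i-\nu)$ to $(v,i)$
and extend it backwards by infinitely many laps of $Z_0$.  It passes
through every level $i'\le i$, and a suffix starting at level $i'$ has
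weight at least $\lambda(i-i'-2\nu)$.  Propagating $R(v,i)$ along it
therefore gives normalized values at most $-2B+2\nu\lambda\le-B$.  As
$\hat D\ge-B$, they respect the cap, and the demand is met at each
horizon $-i'$.
\end{proof}

Thus $D$ never escapes.  Until it escapes, each of our functions takes
its finite normalized values on the levels at most $-k_0$ in the set
\[
  U=(-2B,B]\cap\bigl\{c+\tfrac j\mu\bigm|
     c\text{ a constant of }Q,\ j\in\Int\bigr\}.
\]
The number $\kappa=\nu|U|$ is polynomial in $n$, $r$, $|Q|$ and $W$.  We
say that $X$ has \emph{period} $\gamma$ if $\hat X$ is invariant under
$\sigma^\gamma$, where $\sigma(v,i)=(v,i-1)$.

\begin{lem}\label{le:transient}
Let $X$ be $D$ or one of the $R$.  Let $k_1\ge k_0$, and suppose that
the cap of $X$ has period $\gamma$ on the levels at most $-k_1$.  Then
either $X$ escapes at a level at least $-k_1-\kappa\gamma$, or it never
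escapes and is periodic on the levels at most $-k_1-\kappa^2\gamma$.
\end{lem}

\begin{proof}
We may assume that $X$ does not escape at a level at least $-k_1$.
Define a graph on $V\times U$.  It has an edge from $(v,h)$ to $(w,h')$
if the normalized value $h$ can be propagated from $(v,-k_1)$ to
$(w,-k_1-\gamma)$, respecting the cap, with normalized result $h'$.  By
periodicity of the cap, the same graph describes each further block of
$\gamma$ levels.  Let $S_0$ consist of the pairs $(v,\hat X(v,-k_1))$
with finite value, and let $S_j$ be the set reached from $S_0$ in
exactly $j$ steps.

If $(v,h)\in S_j$, then $\hat X(v,-k_1-j\gamma)\le h$.  If $X$ has not
escaped down to level $-k_1-j\gamma$, then following minimizing arcs
shows that each pair $(v,\hat X(v,-k_1-j\gamma))$ with finite value
belongs to $S_j$.

Suppose that $X$ escapes.  The first escaping value is propagated,
within one block, from a pair in some $S_j$.  This pair also belongs to
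some $S_{j'}$ with $j'<\kappa$.  Translating the propagation gives an
escape at a level at least $-k_1-\kappa\gamma$.

If $X$ never escapes, then $S_j$ determines $\hat X$ on level
$-k_1-j\gamma$, and by \eqref{eq:rec} on the following block.  The
sequence $S_j$ is periodic for $j\ge\kappa^2$, by the bound on powers of
Boolean matrices.
\end{proof}

\section{Periods and Dimension}
\label{se:period}

Lemma~\ref{le:transient} says when periodicity begins.  We now bound the
period itself, independently of the durations and of the number of
actions and demands.

Fix weights $\omega\in\{\ell,u\}$ and a cap $C:P\to\Real\cup\{\infty\}$
of period $\gamma$.  A \emph{wave} is a periodic function
$X:P\to\Real\cup\{\infty\}$ which satisfies \eqref{eq:rec} at all
points.  Shifting the normalized values of a wave by $\gamma$ levels
gives a wave, and the minimum of two waves is a wave.

Given finitely many waves, define their \emph{envelope} $Y$ by letting
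$\hat Y$ be the minimum of all $\hat X\circ\sigma^{j\gamma}$, with $X$
one of the given waves and $j\in\Int$.  This is a minimum of finitely
many functions, so $Y$ is a wave of period $\gamma$.  An arc $p\to q$ is
\emph{tight} if $Y(p)=Y(q)-\omega(p,q)<\infty$.

Let $P/\gamma$ be the finite graph obtained from the unfolding by taking
levels modulo $\gamma$.  Tightness is well defined on it, and so is
$C-Y$ where $Y$ is finite.  A \emph{tight cycle} is a simple cycle of
tight arcs in $P/\gamma$.  Its \emph{headroom} is the minimum of $C-Y$
on it.  Its \emph{winding number} is the integer $w\ge1$ such that one
lap climbs $w\gamma$ levels.  Its preimage in $P$ consists of $w$
disjoint bi-infinite paths.

\begin{lem}\label{le:waves}
Let $\mathcal Z$ be a family of tight cycles such that every tight cycle
shares a vertex with a member of $\mathcal Z$ of at least the same
headroom.  Let $c$ be the least common multiple of the winding numbers
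in $\mathcal Z$.  Then each of the given waves has period $\gamma c$.
\end{lem}

\begin{proof}
Let $X$ be one of the waves.  It suffices to prove
\begin{equation}\label{eq:shift}
  \hat X(\sigma^{\gamma c}p)\le\hat X(p)
\end{equation}
for all $p$, since iteration and the periodicity of $X$ then force
equality.  We may assume $X(p)<\infty$.

Follow minimizing arcs of $X$ to get an infinite path
$p=p_0\to p_1\to\cdots$, and put $h_i=X(p_i)-Y(p_i)\ge0$.  We have
$Y(p_{i+1})-\omega(p_i,p_{i+1})\le X(p_i)\le C(p_i)$, and therefore
$Y(p_i)\le Y(p_{i+1})-\omega(p_i,p_{i+1})$.  Thus $h_i\ge h_{i+1}$, with
equality iff the arc is tight.  By periodicity the $h_i$ take finitely
many values, so they are eventually equal to some $h$.  On this tail of
the path, all arcs are tight and $C-Y\ge h$.

The projection of the tail to $P/\gamma$ contains a simple cycle, which
is tight and has headroom at least $h$.  Hence some point $p_i$ of the
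tail lies over a cycle $Z\in\mathcal Z$ of headroom at least $h$.
Propagate $X(p_i)$ backwards along the lift of $Z$ through $p_i$.  The
values are $Y+h$, so they respect the cap.  The lift passes through
$\sigma^{\gamma c}p_i$, whence
\[
  \hat X(\sigma^{\gamma c}p_i)\le\hat Y(\sigma^{\gamma c}p_i)+h
  =\hat X(p_i).
\]
Now translate the path $p_0\to\dots\to p_i$, with its normalized values,
by $\sigma^{\gamma c}$.  It still respects the cap, which has period
$\gamma$.  This proves \eqref{eq:shift}.
\end{proof}

We apply the lemma twice, first to the deadlines and then to all demands
together.

\begin{prop}\label{pr:period}
There are positive integers $\gamma$, $c$ with $\gamma c\le G(d)$ such
that the following holds for $k_2=k_0+\kappa^2(1+\gamma)$.  Each $R$
which escapes does so at a level at least $-k_2$.  The other $R$, and
also $D$, have period $\gamma c$ on the levels at most $-k_2$.
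\end{prop}

\begin{proof}
\emph{The deadlines.}  By Lemma~\ref{le:transient}, $D$ is periodic on
the levels at most $-k_1$, where $k_1=k_0+\kappa^2$.  For the rest of
the proof, $D$ denotes the periodic extension of this part to all of
$P$.  It is a finite wave for the weights $\ell$ and the cap $\infty$,
and in particular it is monotone.

The cap $\infty$ has period $1$, and $P/1$ is the split graph.  Choose a
maximal family of vertex-disjoint cycles which are tight for the
envelope of $D$.  All headrooms are infinite, so Lemma~\ref{le:waves}
applies.  Let $d_1$ be the sum and $\gamma$ the least common multiple of
the numbers of tokens on these cycles.  Then $D$ has period
$\gamma\le g(d_1)$.

Summing the equations for tight arcs shows that the chosen cycles are
critical.  Their preimages are $d_1$ disjoint bi-infinite paths, which
we call \emph{pacers}.  Each pacer is invariant under $\sigma^\gamma$
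and projects to a simple cycle of winding number $1$ in $P/\gamma$.  On
each arc of a pacer,
\begin{equation}\label{eq:pacer}
  D(p)=D(q)-\ell(p,q),
\end{equation}
because the inequality $\le$ holds on every arc, and the sum of these
inequalities over one lap in $P/\gamma$ is an equality.

\emph{The demands.}  Apply Lemma~\ref{le:transient} to each $R$, with
$k_1$ and $\gamma$.  This gives the claim about escapes.  The other $R$
are periodic on the levels at most $-k_2$.  Their periodic extensions
are waves for the weights $u$ and the cap $D$.  Let $Y$ be their
envelope, or $Y=\infty$ if there are none.  From now on, tightness
refers to $Y$.

Call a pacer \emph{dead} if $Y=\infty$ on all of it, and \emph{alive}
otherwise.  Let $p\to q$ be an arc of a pacer with $Y(q)<\infty$.  Then
$Y(q)-u(p,q)\le D(q)-\ell(p,q)=D(p)$, so $Y(p)\le Y(q)-u(p,q)$ and
\[
  D(p)-Y(p)\ge D(q)-Y(q)+u(p,q)-\ell(p,q)\ge D(q)-Y(q).
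\]
By periodicity, equality holds throughout.  Hence an alive pacer
projects to a tight cycle on which $D-Y$ is constant.

We build $\mathcal Z$ as follows.  Begin with the projections of the
alive pacers.  Then go through the other tight cycles in order of
decreasing headroom, and add each one which is vertex-disjoint from all
those already chosen.  A cycle which is not added meets an earlier
member.  This member has at least the same headroom, either because of
the order or because $D-Y$ is constant on it.  So Lemma~\ref{le:waves}
applies.  Let $d_2$ be the sum and $c$ the least common multiple of the
winding numbers of the added cycles.  Then all the waves have period
$\gamma c$, and $c\le g(d_2)$.

\emph{The cube.}  It remains to show that $d_1+d_2\le d$.  The lifts of
the cycles in $\mathcal Z$ and the dead pacers together form $d_1+d_2$
disjoint bi-infinite paths.  Along a lift of a cycle in $\mathcal Z$,
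the function $Y$ goes from $-\infty$ to $\infty$, since $\lambda>0$, and
it is constant across edge arcs.  So the lift contains the action arc of
an event $e$ with
\[
  Y(e^+)<0\le Y(e^-).
\]
By \eqref{eq:pacer}, a dead pacer likewise contains an event $e$ with
\[
  D(e^+)<0\le D(e^-).
\]
Choose one such event on each path.  As $Y\le D$ wherever $Y$ is finite,
every chosen event satisfies both $D(e^-)\ge0$ and $Y(e^-)\ge0$, where
the latter value may be infinite.

Suppose that $e^-\preceq f^+$ for two chosen events.  By monotonicity,
$D\ge0$ on a path from $e^-$ to $f^+$.  In particular $D(f^+)\ge0$, so
$f$ is not on a dead pacer, and $Y(f^+)<0$.  Propagating $Y(f^+)$
backwards along the path gives negative values, which respect the cap.
Hence $Y(e^-)<0$, a contradiction.  The chosen events are thus pairwise
concurrent, and there are at most $d$ of them.
\end{proof}

\section{Reachability is Subexponential}
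\label{se:upper}

We first describe all horizons at which a query holds.

\begin{prop}\label{pr:query}
The set of horizons at which $Q$ holds is periodic, with period at most
$G(d)$, from some horizon $k_2\le G(d)\,\poly(n,r,|Q|,W)$ on.  If the
constants of $Q$ are integers, then this set can be computed in time
$G(d)\,\poly(n,r,|Q|,W)$.
\end{prop}

\begin{proof}
The first claim follows from Lemmas~\ref{le:criterion}
and~\ref{le:bounds} and Proposition~\ref{pr:period}.

For the second, compute the maximum cycle ratio $\lambda$ in polynomial
time \citep{Lawler76}.  Then compute $D$ and all $R$ on the levels
$0,-1,-2,\dots$, treating each level in reverse topological order.  On
the levels at least $-r$, the constants of $Q$ enter the minimum in
\eqref{eq:rec} at their points.  From level $-k_0$ on, keep a record of
the normalized values on the current level, and replace a function $R$
by a flag once it has escaped.

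A record determines whether $Q$ holds at the current horizon, and it
determines the next record in polynomial time.  Stop when a record
repeats, which we detect with a search tree.  By
Proposition~\ref{pr:period}, this happens by level $-k_2-\gamma c$.  The
algorithm does not need to know $d$.
\end{proof}

With one deadline and one demand, this covers the time separation of
events.  For HDTA we obtain our main result.

\begin{thm}\label{th:upper}
Let $\Net$ be a strongly connected, live and safe timed marked graph
with $n$ actions and duration bounds in $\{1,\dots,W\}$, and let $d$ be
the dimension of $A(\Net)$.
\begin{enumerate}
\item Given $\Net$ and a cube of $A(\Net)$, one can decide in time
  $G(d)\,\poly(n,W)$ whether the cube is reachable.
\item Every reachable state of $A(\Net)$ is reached by a run of length
  at most $G(d)\,\poly(n,W)$.
\end{enumerate}
\end{thm}

\begin{proof}
1.\ The initial cube is reachable.  An execution visits a non-empty cut
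$F$ at time $T$ iff, for each $v\in V$, the last copy of $v$ in $F$, if
there is one, has time at most $T$, and the next copy has time at least
$T$.  Shift time by $-T$ and levels by $-k$, where $k=\max_v\#_F(v)$.
These conditions become a query at horizon $k$, with at most $2\nu$
constraints and all constants zero.  By \eqref{eq:order}, its lowest
level $-r$ satisfies $r\le\nu+1$.

The cuts with a given cube $(M,H)$ are shifts of each other.  If
$H\ne\Sigma$, then $\min_v\#_F(v)=0$, so there is just one cut, and we
test the single horizon $k=r$ by Lemma~\ref{le:criterion}.  If
$H=\Sigma$, then the cuts are all the shifts with $\min_v\#_F(v)\ge1$.
They correspond to one query at all horizons $k\ge r$.  The claim
follows from Lemma~\ref{le:runs} and Proposition~\ref{pr:query}.

2.\ Consider a run, given by $\tau$, $F$ and $T$ as in
Lemma~\ref{le:runs}.  If $H_F\ne\Sigma$, then it has at most $\nu^2$
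steps.  Otherwise add to the query above deadlines and demands which fix
the age of the last copy $(v,i)\in F$ of each vertex.

These ages are at most $\nu(\nu+1)W$.  Indeed, go backwards from
$(v,i+1)$ using \eqref{eq:up}, until a point with time zero or level
$i-\nu$ is reached.  This takes at most $\nu(\nu+1)$ arcs and ends at a
time at most $\tau(v,i)$, while $T\le\tau(v,i+1)$.

The extended query holds at some horizon.  By the first part of
Proposition~\ref{pr:query}, which allows real constants, it holds at a
horizon $k\le G(d)\,\poly(n,W)$.  This gives an execution visiting a cut
with at most $\nu k$ points, with the same cube and the same ages.  The
point performed last in the original run corresponds to a point which is
maximal in the new cut and has the largest time in it.  We may therefore
perform it last again, and by Lemma~\ref{le:runs} we reach the same
state.
\end{proof}

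If every simple cycle of $\Net$ carries exactly one token, then the
proof of Proposition~\ref{pr:period} gives first $\gamma=1$ and then
$c=1$, and the factor $G(d)$ disappears.  Hence reachability for the
scheduler of Example~\ref{ex:milner} is decidable in time $\poly(N,W)$,
for any choice of bounds.

The factor also disappears if a tolerance is allowed.  For rational
$\varepsilon>0$, let $\Net_\varepsilon$ be $\Net$ with each $u(a)$
increased by $\varepsilon$.  Executions are defined as before, and
Lemma~\ref{le:criterion} remains valid.

\begin{prop}
For a query $Q$ with integer constants, there is an algorithm which
accepts if $Q$ holds in $\Net$ at some horizon, and rejects if $Q$ holds
in $\Net_\varepsilon$ at no horizon.  Its running time is polynomial in
$r$, $W/\varepsilon$ and the size of the input written in binary.
\end{prop}

\begin{proof}
Test the horizons up to $k'=k_0+\lceil2B/\varepsilon\rceil$ in
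$\Net_\varepsilon$.  It suffices to show that if $Q$ holds in $\Net$ at
a horizon beyond $k'$, then it holds in $\Net_\varepsilon$ at $k'$.  In
that case each demand has an admissible path from level $-k'$, with
normalized value at most $B$.  Action arcs and edge arcs alternate, so
the path has at least $k'-r-1\ge2B/\varepsilon$ action arcs.  In
$\Net_\varepsilon$ the function $D$ is unchanged and the path is still
admissible.  Its normalized value is now at most $-B\le\hat D$, so the
demand is met.
\end{proof}

\section{The Exponent is Sharp}
\label{se:lower}

We show that both factors in $G(d)$ are needed.  For each small prime
$p$, the deadlines will count modulo $p$, and the demands will use this
count to count modulo $p^2$.  Each of the two costs about $p$
dimensions.

A \emph{gated graph} $\Gamma$ is a finite directed graph with
\emph{start} vertices $s_1,\dots,s_M$ and a set of \emph{final}
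vertices.  A vertex may have a \emph{gate}, which consists of a prime
$p\ge5$ and a set of residues modulo $p$.  It is then \emph{closed} at
the integers with these residues.  Start vertices have no gates and no
incoming edges.  An integer $K\ge1$ is \emph{feasible} if for every $q$
there is a walk $s_q=v_0,v_1,\dots,v_K$ to a final vertex in which no
$v_j$ is closed at $j$.

\begin{lem}\label{le:net}
Let $S$ be the sum of the distinct primes in the gates of $\Gamma$.  In
time polynomial in $S$ and the size of $\Gamma$, one can construct a
timed marked graph, with all durations in $[1,2]$, and a $0$-cube which
is reachable iff some multiple $K$ of $3$ is feasible.  The length of a
run to this cube is at least the least such $K$.  If vertex-disjoint
cycles of $\Gamma$ cover $n_1$ vertices and leave $n_2$ uncovered, then
the dimension is at most $S+n_1+3(n_2+M+2)$.
\end{lem}

\begin{proof}
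\emph{Construction.}  We first define a directed graph $\Delta$.  Its
\emph{light} vertices are those of $\Gamma$ and new vertices
$o_1,\dots,o_M$.  Its \emph{heavy} vertices are $z$, $t$, and
$c_{p,\rho}$ for each prime $p$ in a gate and each residue $\rho$ modulo
$p$.  Its edges are
\begin{itemize}
\item $z\to v$ for every vertex $v$, including $z$;
\item $c_{p,\rho+1}\to c_{p,\rho}$ and $c_{p,0}\to t$;
\item $v'\to v$ for every edge $v\to v'$ of $\Gamma$;
\item $v\to c_{p,\rho-1}$ if the gate of $v$ has prime $p$ and $v$ is
  closed at $\rho$;
\item $s_q\to o_q$ for all $q$, and $s_1\to v$ for all
  $v\notin\{t,o_1,\dots,o_M\}$.
\end{itemize}

For each vertex $v$ and each \emph{layer} $i\in\Int$ there is a
\emph{node} $(v,i)$.  A light node is one event, and a heavy node is two
consecutive events.  Every event has bounds $[1,2]$.  Each edge $v\to w$
of $\Delta$ gives the precedences
\[
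  (v,i)\to(w,i+1)\qquad\text{and}\qquad(w,i+1)\to(v,i+3)
\]
for all $i$, each from the last event of one node to the first event of
the other.  The actions and edges of the marked graph are these events
and precedences modulo the shift by three layers.

Let $I$ contain all events in negative layers, and all events in layer
$0$ except the final vertices and the second event of $z$.  This set is
downward closed.  Number the occurrences of each action so that the
first one outside $I$ has level $0$, and let $m$ be the resulting
difference of levels along each edge.  Then $m\ge0$, and the number of
tokens on a cycle is a third of the number of layers it climbs.  So
every cycle has a token.  The paired precedences put every edge on a
cycle with one token, and through $z$ the graph is strongly connected.
We have defined a timed marked graph whose executions perform the events
outside $I$.

A cycle of $\Delta$ with $j$ vertices gives $j$ chains of events which
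cover all nodes over it.  The nodes over any other vertex form three
chains.  Concurrent events lie in different chains, which gives the
bound on the dimension.

Let $F_K$ be the cut consisting of the points of the events outside $I$
in layers at most $K$, and of the first event of $(t,K+1)$.  The target
is the $0$-cube of $F_3$.  The cuts with this cube are the $F_K$ with
$K$ a positive multiple of $3$, and $F_K$ has at least $K$ points.  It
remains to show that such an $F_K$ can be visited iff $K$ is feasible.
We say that layer $K-j$ has \emph{position} $j$.

\emph{From walks to an execution.}  Let $K$ be feasible and choose the
$M$ walks.  Call $(v,K-j)$ \emph{slow} if $v$ is the $j$th vertex $v_j$
of one of them.  Let slow nodes last $2$ and all other events last $1$.
We claim that for $0\le i\le K$ and $j=K-i$, the nodes of layer $i$
which are not contained in $I$ end as follows:
\begin{itemize}
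\item all end by time $2i+2$, and slow nodes end exactly then;
\item $z$ ends at time $2i+1$;
\item the nodes $c_{p,j}$, and all light nodes which are not slow, end
  by time $2i+1$.
\end{itemize}
This is true for $i=0$.  For $i\ge1$, it follows by induction that every
node starts in $[2i-1,2i]$.  A slow node has a slow predecessor in layer
$i-1$, so it starts at $2i$.  The predecessors of $z$ and $c_{p,j}$ in
layer $i-1$ are among $z$, $c_{p,j+1}$, $s_1$, and the vertices closed
at $j+1$.  None of these is slow, and all end by $2i-1$.  Predecessors
in layer $i-2$ end by $2i-2$.  Hence $z$ and $c_{p,j}$ start at $2i-1$,
and the claim follows.

The predecessors of $(t,K+1)$ are $(z,K)$ and the $(c_{p,0},K)$, so its
first event ends at $T=2K+2$.  Every other node of layer $K+1$ follows a
slow node $(s_q,K)$ and starts at $T$.  All higher layers follow
$(z,K+1)$.  Thus $F_K$ is visited at $T$.

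\emph{From an execution to walks.}  Let $F_K$ be visited at $T$, and let
$(t,K+1)$ start at $T'$, so that $T\ge T'+1$.  For $0\le j\le K$ and
nodes not contained in $I$, put
\[
  \psi(v,j)=\bigl(\text{end time of }(v,K-j)\bigr)-T'+2j .
\]
We have $\psi(z,0)\le0$ and $\psi(c_{p,0},0)\le0$.  Heavy nodes in
positive layers last at least $2$.  Hence $\psi(v,j+1)\le\psi(w,j)$ for
each edge $v\to w$ of $\Delta$ with $w$ heavy, whenever both sides are
defined.  This gives $\psi(z,j)\le0$ and $\psi(c_{p,j},j)\le0$, and then
\begin{equation}\label{eq:closed}
  \psi(v,j)\le0\quad
  \text{if $j\ge1$, and $v\in\{z,s_1\}$ or $v$ is closed at $j$.}
\end{equation}
Since $(v,K-j)$ precedes $(z,K-j+2)$, we also have
\begin{equation}\label{eq:two}
  \psi(v,j)\le2\quad\text{for all $v$ and $j\ge2$.}
\end{equation}

The node $(o_q,K+1)$ starts no earlier than $T$, and its only
predecessors are $(z,K)$ and $(s_q,K)$.  Therefore $\psi(s_q,0)>0$.

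Now let $v$ be a vertex of $\Gamma$ with $\psi(v,j)>0$ and $j<K$.  The
node $(v,K-j)$ lasts at most $2$, and it starts when one of its
predecessors ends.  Let this predecessor lie over $v'$.  If it had
position $j+2$, then $\psi(v',j+2)\ge\psi(v,j)+2>2$, contrary to
\eqref{eq:two}.  So it has position $j+1$, and
$\psi(v',j+1)\ge\psi(v,j)>0$.  By \eqref{eq:closed}, $v\to v'$ is an
edge of $\Gamma$ and $v'$ is not closed at $j+1$.  Continuing, we get a
walk of length $K$ from $s_q$.  Its last vertex has a node in layer $0$
outside $I$, so it is final.
\end{proof}

\begin{lem}\label{le:sat}
From a CNF formula with $N$ variables and $O(N)$ occurrences of
literals, one can construct in polynomial time a gated graph with the
following properties.  Each $K\ge1$ encodes an assignment, in a way
which depends only on $N$.  A feasible $K$ encodes a satisfying
assignment, and each satisfying assignment is encoded by a feasible
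multiple of $3$.  The timed marked graph of Lemma~\ref{le:net} has
$\poly(N)$ actions and dimension at most $(1+o(1))\,x^2/\ln x$, where
$x\sim\frac12N\ln2$.
\end{lem}

\begin{proof}
Let $x$ be least such that
$\sum_{5\le p\le x}2\lfloor\log_2(p-1)\rfloor\ge N$, the sum being over
primes.  By the prime number theorem, $2x\sim N\ln2$ and
$\sum_{p\le x}p\sim x^2/(2\ln x)$.

For each of these primes, an integer $K$ has unique \emph{coordinates}
$\rho,i\in\{0,\dots,p-1\}$ with
\[
  K\equiv\rho+p(\rho-i)\pmod{p^2}.
\]
Distribute the variables over all coordinates, giving each at most
$\lfloor\log_2(p-1)\rfloor$ of them.  For each coordinate, fix a map
from its values to the assignments of its variables which is already
surjective on $\{1,\dots,p-1\}$.  This defines the assignment encoded by
$K$.  By the Chinese remainder theorem, every assignment is encoded by a
positive multiple of $3$ all of whose coordinates are non-zero.

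For each prime $p$, the gated graph has a path
$y_p\to y_{p-1}\to\dots\to y_1$, with $y_1$ final, and two ways back:
\[
  y_1\to a\to y_p,\qquad y_1\to b\to b'\to y_p .
\]
The vertex $a$ is closed at the residues $0$ and $1$ modulo $p$, and $b$
is closed at all non-zero residues.

Suppose that a walk is at $y_1$ at a position with coordinates
$(\rho,i)$.  If $1\le\rho\le p-2$, then it must take the first way, and
returns after $p+1$ steps with coordinates $(\rho+1,i)$.  If $\rho=p-1$,
then it must take the second, and returns after $p+2$ steps with
coordinates $(1,i)$.  These $p-1$ laps take $(p-2)(p+1)+p+2=p^2$ steps.
A walk which is at $y_i$ at position $1$, for $1\le i\le p-1$, first
reaches $y_1$ at position $i$, whose coordinates are $(i,i)$.  It
therefore visits $y_1$ at exactly those positive positions whose second
coordinate is $i$ and whose first coordinate is non-zero.

For the $q$th clause, add a start vertex $s_q$ and a vertex $w_q$, with
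edges $s_q\to w_q\to w_q$.  Then treat each literal of the clause as
follows.  If its variable belongs to the first coordinate of $p$, add an
edge from $w_q$ to a new final vertex, which is closed at the residues
$\rho$ that make the literal false.  If it belongs to the second
coordinate of $p$, add edges from $s_q$ to those $y_i$ of $p$, with
$1\le i\le p-1$, for which $i$ makes the literal true.

A walk of length $K$ from $s_q$ to a final vertex, avoiding closed
vertices, now shows that $K$ satisfies the $q$th clause.  The converse
holds if $K\ge2$ and all coordinates of $K$ are non-zero.  This proves
the claims on feasibility.  The cycles through the vertices $a$ cover
$\sum_p(p+1)$ vertices and leave $O(N)$ uncovered.  The dimension is
thus at most $2\sum_pp+O(N)=(1+o(1))\,x^2/\ln x$.
\end{proof}

Together, the two lemmas match both parts of Theorem~\ref{th:upper}.

\begin{thm}\label{th:lower}
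Consider strongly connected, live and safe timed marked graphs in which
every action has bounds $[1,2]$.
\begin{enumerate}
\item Unless SETH fails, there is no $\varepsilon>0$ such that
  reachability of a given $0$-cube can be decided in time
  $G(d)^{1-\varepsilon}\,\poly(n)$.
\item For all large $d$, there is such a graph, with $\poly(d)$ actions
  and dimension at most $d$, and a reachable $0$-cube, such that every
  run to this cube has length at least $G(d)^{1-o(1)}$.
\end{enumerate}
\end{thm}

\begin{proof}
If $d\sim x^2/\ln x$, then
$\ln G(d)\sim\sqrt{2d\ln d}\sim2x\sim N\ln2$.

1.\ Since $G$ is monotone, such an algorithm would, by
Lemmas~\ref{le:net} and~\ref{le:sat}, decide satisfiability of $k$-CNF
formulas with $O(N)$ clauses in time $2^{(1-\varepsilon+o(1))N}$, for
every $k$.  This contradicts SETH.

2.\ Consider the $2^N$ formulas which fix all $N$ variables by unit
clauses.  Take $N$ as large as the dimension bound $d$ permits, so that
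$2^N=G(d)^{1-o(1)}$.  Each formula has a feasible multiple of $3$, and
no $K$ is feasible for two of them.  For one of the formulas, the least
feasible multiple is therefore at least $2^N$.  Now apply
Lemma~\ref{le:net}.
\end{proof}

\section{Conclusion}

For strongly connected, live and safe timed marked graphs, a
non-interleaving analysis does avoid the exponential cost of
concurrency.  Up to a factor polynomial in the number of actions and the
largest duration, the cost of dimension $d$ is
$\exp\bigl((1+o(1))\sqrt{2d\ln d}\bigr)$.  This is the exact order of
growth, in the exponent, of shortest runs and, under SETH, of the time
needed to decide reachability.

Our exact algorithm is polynomial in the values of the durations and not
in their binary length; we do not know whether this can be improved.
The proof also relies on all actions sharing one cycle time $\lambda$
and on the absence of conflicts.  It therefore covers neither tensor
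products of unsynchronized systems nor systems with choice.

\end{document}
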